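# A BLIND DIFFUSION LMS STRATEGY FOR NOISY REGRESSORS: A CONDITION FOR ASYMPTOTIC UNBIASEDNESS WITHOUT NOISE STATISTICS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bias-compensated diffusion LMS is asymptotically unbiased when every node knows the variance of its white Gaussian regressor noise. We give a diffusion LMS algorithm that needs no noise statistics and keeps the same step-size range. The data are independent over time. The input and output noises have zero mean and bounded first moments. They are independent of the regressors and, apart from a jointly Gaussian part, of each other. Their laws are otherwise arbitrary and may change every six samples. On a strongly connected network, the algorithm is asymptotically unbiased if an explicit subspace, determined by the regressors and the parameter, is trivial. This holds for almost every parameter if no nonzero linear combination of the regressor entries is Gaussian at all nodes. For independent nodes with no further knowledge of the noise, the condition is the best possible: when it fails, some noise makes the parameter unidentifiable.

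***Index Terms*—** diffusion adaptation, blind bias compensation, noisy regressor, identifiability.

## 1 Introduction

Noise in the regression data biases an LMS filter, and cooperation among filters does not by itself remove the bias. Abdolee, Champagne and Sayed [1] corrected diffusion LMS by a term proportional to the noise variance. Their main theorem states that the corrected algorithm is asymptotically unbiased whenever

$$\mu_k>0,\qquad \mu_k\,\lambda_{\max}\Big(\sum_{\ell}c_{\ell,k}R_{u,\ell}\Big)<2\qquad\text{for all }k. \tag{1}$$

Here $\mu_k$ are the step-sizes, $c_{\ell,k}$ the data-sharing weights, and $R_{u,\ell}>0$ the regressor covariances. The regressor noise is assumed white and Gaussian, with known variance. The journal version [2] adds a variance estimator, but its unbiasedness theorem still takes the variances as known or perfectly estimated. The RLS and normalized LMS variants [3, 4] also rely on known or estimated noise statistics.

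Non-Gaussian regressors can substitute for this knowledge, as Geary [5] and Reiersøl [6] showed for a single data set. Methods based on moments or cumulants of fixed order [7, 8] require those statistics to exist and to satisfy a rank condition. Ben-Moshe [9] characterized identifiability for vector regressors when the noise entries are mutually independent or jointly Gaussian, and gave a batch estimator based on the log characteristic function. Gassiat, Le Corff and Lehéricy [10] allow two independent noise blocks of arbitrary law, under tail and dependence conditions on the signal. These works concern identification and consistency under a fixed noise law.

In this work, we obtain asymptotic unbiasedness for a linear recursion with constant step-sizes, over the whole range (1), under unknown and time-varying noise laws. As in [1], the data are independent over time. The noise model is (3) below.

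- Theorem 1 proves unbiasedness under a subspace condition. It contains the theorem of [1] as a special case.
- Theorem 2 shows that no estimator can do without this condition if it must handle every noise in the model. It assumes independent nodes, and exponential regressor moments at nodes that rely on the noise being Gaussian.
- Theorem 3 shows that the condition holds for almost every parameter if the regressors have no common Gaussian direction. To our knowledge this is new even for one node, since the entries of the input noise may be both dependent and non-Gaussian.
- Theorem 4 gives mean-square stability for small step-sizes under further moment assumptions.

*Notation:* Random quantities are bold, $(\cdot)^*$ is the conjugate transpose, and $j=\sqrt{-1}$. The data lie in $\mathbb F=\mathbb R$ or $\mathbb C$. We write $\partial_b$ for the real directional derivative along $b$. A variable is *Gaussian* if its real coordinates are jointly Gaussian, possibly degenerate.

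## 2 Stand-Alone Blind LMS Filtering

Consider one node that observes samples of

$$\mathbf z=\mathbf u+\mathbf n,\qquad \mathbf d=\mathbf u w^o+\mathbf v, \tag{2}$$

where $w^o\in\mathbb F^M$ is unknown and the row vector $\mathbf u$ has finite covariance $R_u=\mathrm E\,\mathbf u^*\mathbf u\ge0$. We call the noise *admissible* if

$$\mathbf n=\mathbf n^f+\mathbf n^g,\qquad \mathbf v=\mathbf v^f+\mathbf v^g, \tag{3}$$

where $\mathbf u$, $\mathbf n^f$, $\mathbf v^f$ and $\mathbf g=(\mathbf n^g,\mathbf v^g)$ are mutually independent with zero means, and $\mathbf g$ is Gaussian. The laws of $\mathbf n^f$ and $\mathbf v^f$ are free, and their variances may be infinite. We distinguish three levels of knowledge.

- **Type I:** $\mathbf n$ and $\mathbf v$ are independent, and $R_n=\mathrm E\,\mathbf n^*\mathbf n$ is finite and known.
- **Type II:** the node knows only that $\mathbf n^f=0$, so the input noise is Gaussian with unknown covariance.
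- **Type III:** the node knows nothing beyond admissibility.

Each filter moves its estimate $w$ along a direction $\mathbf r-\mathbf Hw$. A type I node uses the correction of [1]:

$$\mathbf H=\mathbf z^*\mathbf z-R_n,\qquad \mathbf r=\mathbf z^*\mathbf d. \tag{4}$$

The other types build an instrumental variable from their own data. For three i.i.d. samples of any signal $\mathbf x$, define the contrast $\hat{\mathbf x}=(\mathbf x_1-\mathbf x_2-\mathbf x_3)/\sqrt3$. Let

$$\mathbf y=\begin{cases}[\,\mathbf z_1+\mathbf z_2,\ \ \mathbf z_1+\mathbf z_3\,]&\text{(type II)},\\ [\,\mathbf z_1+\mathbf z_2,\ \ \mathbf d_1+\mathbf d_3\,]&\text{(type III)}.\end{cases} \tag{5}$$

**Lemma 1.** *For admissible noise at a node of type II or III, $\mathrm E[\hat{\mathbf n}\mid\mathbf y]=0$ and $\mathrm E[\hat{\mathbf v}\mid\mathbf y]=0$.*

*Proof.* The Gaussian parts enter $\mathbf y$ only through $\mathbf g_1+\mathbf g_2$ and $\mathbf g_1+\mathbf g_3$. Since $(1,-1,-1)$ is orthogonal to $(1,1,0)$ and $(1,0,1)$, the contrast $\hat{\mathbf g}$ is independent of this pair of sums, and hence of $\mathbf y$. This settles type II, where $\mathbf n^f=0$ and $\mathbf v^f$ does not enter $\mathbf y$.

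For type III, exchanging $\mathbf n^f_1$ and $\mathbf n^f_2$ preserves the joint law and leaves $\mathbf y$ unchanged. Thus $\mathrm E[\mathbf n_1^f-\mathbf n_2^f\mid\mathbf y]=0$. Also, $\mathbf n_3^f$ has zero mean and is independent of $\mathbf y$. The same reasoning applies to $\mathbf v_1^f-\mathbf v_3^f$ and $\mathbf v_2^f$. ∎

Take a second, independent triple, marked by a prime, and fix any $\gamma>0$. Nodes of types II and III use

$$\mathbf H=e^{-\gamma\|\mathbf y-\mathbf y'\|^2}\,\hat{\mathbf z}'^*\hat{\mathbf z},\qquad \mathbf r=e^{-\gamma\|\mathbf y-\mathbf y'\|^2}\,\hat{\mathbf z}'^*\hat{\mathbf d}. \tag{6}$$

The direction $\mathbf r-\mathbf Hw$ is a multiple of $\hat{\mathbf z}'^*(\hat{\mathbf d}-\hat{\mathbf z}w)$, so it costs $O(M)$ operations. Weighting pairs by a positive definite kernel is a standard way to exploit a conditional moment restriction [11, 12].

We now describe the directions that the filter may fail to learn. For $s\in\mathbb F^M$, let $\varphi(s)=\mathrm E\,e^{j\mathrm{Re}(\mathbf us)}$. The function $\Psi=\log\varphi$ is $C^2$ near the origin. For a matrix $W$ with $M$ rows, define the subspace

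$$\mathcal U(W)=\{\theta\in\mathbb F^M:\ \partial_{\theta\alpha}\partial_{Wt}\Psi\text{ is constant near }0\text{ for all }\alpha\in\mathbb F\text{ and all }t\}. \tag{7}$$

By bilinearity, one neighborhood serves for all $\alpha$ and $t$. The *unresolved subspace* of the node is

$$\mathcal K=\ker R_u\ \text{(type I)},\qquad \mathcal K=\mathcal U(I_M)\ \text{(type II)},\qquad \mathcal K=\mathcal U(w^o)\ \text{(type III)}. \tag{8}$$

**Lemma 2.** *For admissible noise at a node of any type, $H=\mathrm E\,\mathbf H$ satisfies*

$$\mathrm E\,\mathbf r=Hw^o,\qquad 0\le H\le R_u. \tag{9}$$

*Moreover, for each $\beta<\infty$ there is a matrix $\underline H\ge0$, not depending on the noise law, such that $\ker\underline H\subseteq\mathcal K$, and $H\ge\underline H$ whenever $\mathrm E\|\mathbf n\|+\mathrm E|\mathbf v|\le\beta$.*

*Proof.* For type I, we have $H=R_u$ and $\mathrm E\,\mathbf r=R_uw^o$, and we take $\underline H=R_u$.

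For the other types, write $e^{-\gamma\|y\|^2}=\int e^{j\mathrm{Re}(y\omega)}\nu(d\omega)$, where the real coordinates of $\omega$ are i.i.d. $N(0,2\gamma)$ under $\nu$. Put $f(\omega)=\mathrm E[\hat{\mathbf u}\,e^{j\mathrm{Re}(\mathbf y\omega)}]$. Lemma 1 gives

$$\mathrm E[\hat{\mathbf z}\,e^{j\mathrm{Re}(\mathbf y\omega)}]=f(\omega),\qquad \mathrm E[\hat{\mathbf d}\,e^{j\mathrm{Re}(\mathbf y\omega)}]=f(\omega)w^o.$$

The two triples are independent, so the quantities in (6) are integrable. Fubini's theorem yields

$$H=\int f(\omega)^*f(\omega)\,\nu(d\omega),\qquad \mathrm E\,\mathbf r=Hw^o. \tag{10}$$

Since $|f(\omega)\theta|^2\le\mathrm E|\hat{\mathbf u}\theta|^2=\theta^*R_u\theta$, we obtain (9).

Let $W=I_M$ for type II and $W=w^o$ for type III. Then $\mathbf y$ equals $[\mathbf u_1+\mathbf u_2,\ (\mathbf u_1+\mathbf u_3)W]$ plus an independent noise vector of mean norm at most $4\beta$. The characteristic function $\chi$ of that vector satisfies $|\chi(\omega)-1|\le4\beta\|\omega\|$. Set $m(s)=\mathrm E[\mathbf u\,e^{j\mathrm{Re}(\mathbf us)}]/\varphi(s)$. For small $\omega=\mathrm{col}\{s,t\}$, independence gives

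$$\begin{aligned}f(\omega)&=3^{-1/2}\chi(\omega)\,\varphi(s+Wt)\varphi(s)\varphi(Wt)\,\Delta(\omega),\\ \Delta(\omega)&=m(s+Wt)-m(s)-m(Wt).\end{aligned} \tag{11}$$

Choose a ball $B$ centered at $0$ on which the product of the four characteristic functions has modulus at least $1/2$ for all such noises. Then

$$H\ge\underline H:=\frac1{12}\int_B\Delta(\omega)^*\Delta(\omega)\,\nu(d\omega).$$

For real data, $\underline H$ is real by the symmetry $\omega\mapsto-\omega$.

If $\underline H\theta=0$, then $\Delta(\omega)\theta=0$ on $B$ by continuity. For $\alpha\in\mathbb F$, the function

$$h(s)=\partial_{\theta\alpha}\Psi(s)=\tfrac j2\big[m(s)\theta\alpha+(m(-s)\theta\alpha)^*\big]$$

therefore satisfies $h(s+Wt)=h(s)+h(Wt)$ on $B$. Differentiating in $t$ at $t=0$ shows that $\partial_bh(s)=\partial_bh(0)$ for every $b$ in the range of $W$. Hence $\theta\in\mathcal U(W)$. ∎

For type III, the cancellation behind (11) is a generating-function form of Geary's mixed-cumulant identities [5]. Construction (5) realizes it with three samples and without higher moments.

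## 3 Blind Diffusion LMS

Now let $N$ nodes, of any mixture of types, observe model (2) with a common $w^o$. Time is divided into frames $i=1,2,\dots$ of six samples. A type I node uses the first sample of each frame. If all nodes are of type I, a frame may consist of one sample. We assume the following.

- **(A1)** The network data in different frames are independent. Within a frame, the samples of $(\mathbf u,\mathbf n,\mathbf v)$ at each node are i.i.d.
- **(A2)** The regressor $\mathbf u_k$ of node $k$ has a fixed law, with zero mean and finite covariance $R_{u,k}\ge0$.
- **(A3)** The noise at each node is admissible and agrees with the node's type. Its law may change from frame to frame, subject to $\mathrm E\|\mathbf n\|+\mathrm E|\mathbf v|\le\beta$ for some unknown $\beta<\infty$.

Independence between nodes is not assumed. Node $k$ forms $(\mathbf H_{k,i},\mathbf r_{k,i})$ from frame $i$ by (4) or (6). As in [1], $A=[a_{\ell,k}]$ and $C=[c_{\ell,k}]$ are nonnegative matrices supported on the network links, with $A^T\mathbb 1=C\mathbb 1=\mathbb 1$. The initial estimates are deterministic and arbitrary.

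**Algorithm 1** Blind diffusion LMS

$$\boldsymbol\psi_{k,i}=\mathbf w_{k,i-1}+\mu_k\sum_\ell c_{\ell,k}\big(\mathbf r_{\ell,i}-\mathbf H_{\ell,i}\mathbf w_{k,i-1}\big)$$

$$\mathbf w_{k,i}=\sum_\ell a_{\ell,k}\boldsymbol\psi_{\ell,i}$$

Consider the Markov chain that moves from $k$ to $\ell$ with probability $a_{\ell,k}$. We call its closed communicating classes *source components*. With $\mathcal K_\ell$ given by (8) at node $\ell$, and for a source component $S$, define

$$\mathcal K_S=\bigcap\{\mathcal K_\ell:\ c_{\ell,k}>0\text{ for some }k\in S\},\qquad \mathcal K_{\rm net}=\bigcap_{\ell=1}^N\mathcal K_\ell. \tag{12}$$

If the network is strongly connected, meaning that $A$ is irreducible, there is one source component and $\mathcal K_S=\mathcal K_{\rm net}$.

## 4 Performance Analysis

We first prove unbiasedness. We then show that its condition is necessary, examine when it holds, and bound the mean-square deviation (MSD).

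### 4.1 Convergence in the Mean

Let $\tilde{\mathbf w}_{k,i}=w^o-\mathbf w_{k,i}$ and $\tilde{\boldsymbol\psi}_{k,i}=w^o-\boldsymbol\psi_{k,i}$. The adaptation step gives

$$\tilde{\boldsymbol\psi}_{k,i}=\tilde{\mathbf w}_{k,i-1}-\mu_k\sum_\ell c_{\ell,k}\big[\mathbf H_{\ell,i}\tilde{\mathbf w}_{k,i-1}+(\mathbf r_{\ell,i}-\mathbf H_{\ell,i}w^o)\big]. \tag{13}$$

Frame $i$ is independent of $\tilde{\mathbf w}_{k,i-1}$, so all iterates are integrable by induction. By (9), the means $x_{k,i}=\mathrm E\,\tilde{\mathbf w}_{k,i}$ obey

$$x_{k,i}=\sum_\ell a_{\ell,k}(I-G_{\ell,i})x_{\ell,i-1},\qquad G_{k,i}=\mu_k\sum_\ell c_{\ell,k}\,\mathrm E\,\mathbf H_{\ell,i}. \tag{14}$$

There is no driving term, however the noise laws vary. Under (1), Lemma 2 gives

$$0\le\underline G_k\le G_{k,i}\le(2-\delta)I, \tag{15}$$

where $\underline G_k=\mu_k\sum_\ell c_{\ell,k}\underline H_\ell$ and $\delta=2-\max_k\mu_k\lambda_{\max}(\sum_\ell c_{\ell,k}R_{u,\ell})>0$. In particular, $\|I-G_{k,i}\|\le1$.

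The $G_{k,i}$ may be singular, so the one-step block maximum norm argument of [13] does not suffice. We use several steps, in the spirit of cooperative excitation [14]. Suppose that $\mathcal K_S=\{0\}$ for every source component. Then there is $\lambda>0$ with $\sum_{k\in S}\underline G_k\ge\lambda I$ for all $S$. There are also an integer $P$ and a number $p>0$, depending only on $A$, such that from any start the first $P$ moves of the chain cover some source component with probability at least $p$.

Iterating (14) expresses $x_{k,i+P}$ as the average, over paths $k_1,\dots,k_P$ of the chain started at $k$, of

$$(I-G_{k_1,i+P})\cdots(I-G_{k_P,i+1})\,x_{k_P,i}. \tag{16}$$

Fix a covering path, and call its matrices $G_1,\dots,G_P$ in order of application. For a unit vector $\zeta_0$, put $\zeta_q=(I-G_q)\zeta_{q-1}$ and $D=\sum_{q=1}^P\zeta_{q-1}^*G_q\zeta_{q-1}$. From $G_q^2\le(2-\delta)G_q$ and the Cauchy–Schwarz inequality,

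$$\|\zeta_P\|^2\le1-\delta D,\qquad\|\zeta_q-\zeta_0\|^2\le2PD.$$

Since the path covers a source component,

$$\lambda\le\sum_q\zeta_0^*G_q\zeta_0\le2D+4\sum_q\|\zeta_{q-1}-\zeta_0\|^2\le10P^2D.$$

The matrix product in (16) thus has norm at most $1-\delta\lambda/(20P^2)$ on covering paths, and at most $1$ on the others. Hence

$$\max_k\|x_{k,i+P}\|\le\Big(1-\frac{p\,\delta\lambda}{20P^2}\Big)\max_k\|x_{k,i}\|. \tag{17}$$

Next, drop the condition on $\mathcal K_S$ and let $A$ be irreducible, with positive Perron vector $\pi=A\pi$. Put $V_i=\sum_k\pi_k\|x_{k,i}\|^2$. The variance identity for the convex combination in (14), together with (15), gives

$$V_{i-1}-V_i\ge\delta\sum_\ell\pi_\ell\,x_{\ell,i-1}^*G_{\ell,i}x_{\ell,i-1}+\sum_{k,\ell}\pi_ka_{\ell,k}\|(I-G_{\ell,i})x_{\ell,i-1}-x_{k,i}\|^2.$$

Both sums therefore tend to zero. The first gives $G_{\ell,i}x_{\ell,i-1}\to0$ and $\underline G_\ell x_{\ell,i}\to0$. The second then gives $x_{k,i}-x_{\ell,i-1}\to0$ whenever $a_{\ell,k}>0$.

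By irreducibility, for any $k,\ell$ there is $q$ with $x_{k,i}-x_{\ell,i-q}\to0$. Consequently $(\sum_\ell\underline G_\ell)x_{k,i}\to0$. The kernel of this Hermitian matrix lies in $\mathcal K_{\rm net}$, so its range contains $\mathcal K_{\rm net}^\perp$. We have proved the main theorem.

**Theorem 1.** *Let Algorithm 1 run on data satisfying (A1)–(A3), with step-sizes satisfying (1).*

*(a) If $\mathcal K_S=\{0\}$ for every source component, then $\mathrm E\,\mathbf w_{k,i}\to w^o$ exponentially fast at every node. The rate (17) is uniform over all sequences of noise laws with the same bound $\beta$.*

*(b) If $A$ is irreducible, then $b^*\mathrm E\,\mathbf w_{k,i}\to b^*w^o$ for every node $k$ and every $b\perp\mathcal K_{\rm net}$.*

The theorem of [1] is the case of (a) in which all nodes are of type I with white Gaussian input noise and $R_{u,k}>0$. (Its step-size bound presupposes that no column of $C$ is zero.)

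### 4.2 Necessity of the Subspace Condition

Assume that the nodes are independent, and that $\mathrm E\,e^{\epsilon\|\mathbf u_k\|}<\infty$ for some $\epsilon>0$ at each type II node. Fix $\theta\in\mathcal K_{\rm net}$ with $w^\sharp=w^o+\theta\ne0$. We construct, node by node, two models with parameters $w^o$ and $w^\sharp$ whose observations have the same law. The first model keeps the given regressors.

At a type I node, $\mathbf u\theta=0$ almost surely, so the same regressor and noise serve in both models.

For the other nodes, choose a row vector $\xi$ with $\xi w^\sharp=1$ and set $T=I-\theta\xi$. Then $Tw^\sharp=w^o$ and $s-Ts=\theta(\xi s)$. The second model uses the regressor $\mathbf uT$. The noiseless input-output pairs of the two models have characteristic functions $\varphi(s+w^ot)$ and $\varphi(Ts+w^ot)$, respectively.

At a type III node, integrate the constant $\partial_{\theta\xi s}\partial_{w^ot}\Psi$ over the parallelogram with vertices $Ts$, $s$, $s+w^ot$ and $Ts+w^ot$. For small $(s,t)$ this gives

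$$\varphi(s+w^ot)\,\varphi(Ts)=\varphi(Ts+w^ot)\,\varphi(s)\,e^{-Q(s,t)}, \tag{18}$$

where $Q(s,t)=\mathrm E[\mathrm{Re}(\mathbf u\theta\xi s)\,\mathrm{Re}(\mathbf uw^ot)]$ is a real quadratic form. Take $Q_0=\rho(\|s\|^2+|t|^2)$ with $\rho>0$ so large that $Q_0+Q\ge0$.

To make (18) global, we use the classical device of compactly supported characteristic functions [15, Ch. XV]. Let $\eta(s)$ and $\eta_0(t)$ be normalized autocorrelations of real smooth bump functions, with supports so small that (18) holds wherever $\eta(s)\eta_0(t)\neq0$. They are characteristic functions of zero-mean laws with finite variance. Give $(\mathbf n,\mathbf v)$ the characteristic functions

$$\varphi(Ts)\,\eta(s)\eta_0(t)\,e^{-Q_0}\qquad\text{and}\qquad\varphi(s)\,\eta(s)\eta_0(t)\,e^{-Q_0-Q}$$

in the first and second models. Both noises are admissible. By (18), the two characteristic functions of $(\mathbf z,\mathbf d)$ agree everywhere.

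At a type II node, (7) gives $\partial_{\theta\alpha}\Psi(s)=-\mathrm E[\mathrm{Re}(\mathbf u\theta\alpha)\,\mathrm{Re}(\mathbf us)]$ near $0$. Integrating from $Ts+w^ot$ to $s+w^ot$ yields

$$\varphi(s+w^ot)=\varphi(Ts+w^ot)\,e^{-Q(s,t)}$$

near $0$, for another real quadratic form $Q$. The exponential moment makes $\varphi$ real-analytic, so this identity holds everywhere. Choose $Q_0$ as before, and use the Gaussian noises with characteristic functions $e^{-Q_0}$ and $e^{-Q_0-Q}$. This proves the following converse.

**Theorem 2.** *Let the nodes be independent and satisfy (A2), with an exponential regressor moment at each type II node. Let $\theta\in\mathcal K_{\rm net}$ and $w^o+\theta\ne0$. Then there are time-invariant admissible noises of finite variance under which the observations have the same law as in a second model with parameter $w^o+\theta$. Both models satisfy (A1)–(A3), with the same node types and the same known covariances. If $b^*\theta\ne0$, no estimator of $b^*w^o$ is asymptotically unbiased, or consistent, in both models.*

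Under these noises, Algorithm 1 started at $w^o+\theta$ keeps that mean forever, by (14) applied to the second model. Thus, for irreducible $A$, under (1) and the assumptions of Theorem 2, the following are equivalent:

1. $b\perp\mathcal K_{\rm net}$.
2. Algorithm 1 is asymptotically unbiased for $b^*w^o$ from every initialization, under every noise allowed by (A3).
3. The law of the observations determines $b^*w^o$ under every such noise.

### 4.3 Unbiasedness for Almost Every Parameter

At a type III node, $\mathcal K_k$ depends on $w^o$. We show that for almost every $w^o$, the network resolves as much as if these nodes knew their input noise to be Gaussian.

**Lemma 3.** *Let $\mathbf u$ have zero mean and finite covariance. If $\partial_\theta^2\Psi$ is constant near $0$, then so is $\partial_b\partial_\theta\Psi$ for every $b$.*

*Proof.* Put $\mathbf x=\mathrm{Re}(\mathbf u\theta)$ and $h=\partial_\theta\Psi$. If $\mathbf x=0$ almost surely, then $h=0$. Otherwise, scale $\theta$ so that $\mathrm E\,\mathbf x^2=1$, which makes the constant $-1$. For small $s$ and small real $t$,

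$$\mathrm E\big[e^{j\mathrm{Re}(\mathbf us)}e^{jt\mathbf x}\big]=\varphi(s)\,e^{th(s)-t^2/2}. \tag{19}$$

At $s=0$ we have $h(0)=0$, so $\mathbf x$ has the moments of a standard normal variable and is therefore standard normal. Both sides of (19) are then entire in $t$, and (19) holds for all $t$. Uniqueness of Fourier transforms gives, for each small $s$,

$$\boldsymbol\Phi(s):=\mathrm E\big[e^{j\mathrm{Re}(\mathbf us)}\mid\mathbf x\big]=\varphi(s)\,e^{h(s)^2/2}\,e^{-jh(s)\mathbf x}\quad\text{a.s.}$$

Since $|\boldsymbol\Phi(s)|\le1$ and $\mathbf x$ has full support, $h(s)$ is real. Hence $|\boldsymbol\Phi(s)|\ge|\varphi(s)|\ge0.9$ near $0$. For small $s,s'$, the conditional Cauchy–Schwarz inequality gives

$$|\boldsymbol\Phi(s+s')-\boldsymbol\Phi(s)\boldsymbol\Phi(s')|\le\sqrt{(1-|\boldsymbol\Phi(s)|^2)(1-|\boldsymbol\Phi(s')|^2)}\le0.19.$$

Suppose $h(s+s')\ne h(s)+h(s')$. The phase difference between the two terms on the left is then a nonconstant affine function of $\mathbf x$. With positive probability their angle exceeds $\pi/2$, and the left side is at least $0.9$. This is a contradiction. So $h$ is additive near $0$, and differentiating in $s'$ at $0$ gives $\partial_bh(s)=\partial_bh(0)$. ∎

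For a type III node $k$, let $\mathcal T_{k,\epsilon}$ be the set of symmetric real-trilinear forms

$$\tau(b_1,b_2,b_3)=\int\Psi_k\,\partial_{b_1}\partial_{b_2}\partial_{b_3}\eta\,ds=\int(\partial_{b_1}\partial_{b_2}\Psi_k)\,\partial_{b_3}\eta\,ds,$$

where $\eta$ ranges over smooth functions with compact support in $\{\|s\|<\epsilon\}$. These finite-dimensional spaces shrink as $\epsilon$ decreases, so they equal one space $\mathcal T_k$ for all small $\epsilon$. A continuous function on a ball is constant exactly when its weak gradient vanishes. Therefore

$$\mathcal U_k(w)=\{\theta:\ \tau(\theta\alpha,wt,\cdot)=0\ \text{ for all }\alpha,t\in\mathbb F,\ \tau\in\mathcal T_k\}. \tag{20}$$

It follows that $\mathcal K_{\rm net}(w)$, viewed as a function of the parameter $w$, is the kernel of a real matrix whose entries are affine in the real coordinates of $w$. Let $\mathcal Z$ be the set where this matrix has less than its largest attained rank. By considering minors, $\mathcal Z$ is the zero set of a nonzero polynomial.

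Fix $w^o\notin\mathcal Z$ and $\theta\in\mathcal K_{\rm net}(w^o)$. The rank is constant near $w^o$, so the orthogonal projection $\theta(w)$ of $\theta$ onto $\mathcal K_{\rm net}(w)$ is smooth there. For a type III node $k$, any $\tau\in\mathcal T_k$ and any $\alpha\in\mathbb F$, (20) gives

$$\tau(\theta(w)\alpha,\,w,\,\theta\alpha)=0.$$

We differentiate this identity at $w^o$ along $b$, a step borrowed from the theory of forms with vanishing Hessian [16]:

$$\tau(\partial_b\theta(w^o)\,\alpha,\,w^o,\,\theta\alpha)+\tau(\theta\alpha,\,b,\,\theta\alpha)=0. \tag{21}$$

The first term vanishes by symmetry and (20). Thus $\tau(\theta\alpha,\theta\alpha,\cdot)=0$ for all $\tau\in\mathcal T_k$, so $\partial_{\theta\alpha}^2\Psi_k$ is constant near $0$. Lemma 3, applied for each $\alpha$, gives $\theta\in\mathcal U_k(I_M)$. The reverse inclusion $\mathcal U_k(I_M)\subseteq\mathcal U_k(w^o)$ is immediate from (7).

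Finally, if $\theta\in\mathcal U_k(I_M)$, then $\alpha\mapsto\Psi_k(\theta\alpha)$ is quadratic near $0$, so $\mathbf u_k\theta$ is Gaussian. The same conclusion holds trivially for $\theta\in\ker R_{u,k}$. Together with Theorem 1, this gives the next result.

**Theorem 3.** *Fix the node types and regressor laws satisfying (A2). There is a proper real algebraic set $\mathcal Z\subset\mathbb F^M$, independent of the noise, such that the following hold for $w^o\notin\mathcal Z$.*

*(a) $\mathcal K_{\rm net}$ is unchanged if $\mathcal U_k(w^o)$ is replaced by $\mathcal U_k(I_M)$ at every type III node.*

*(b) If no $\theta\neq0$ makes $\mathbf u_k\theta$ Gaussian at every node, then $\mathcal K_{\rm net}=\{0\}$. For irreducible $A$, Algorithm 1 is then asymptotically unbiased under (A1)–(A3) and (1).*

*The set $\mathcal Z$ has Lebesgue measure zero, and it is empty if there are no type III nodes.*

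A bounded Gaussian variable is constant. Part (b) therefore covers all bounded regressors with $\sum_kR_{u,k}>0$, including finite-alphabet signals with dependent entries.

### 4.4 Mean-Square Convergence

Keep the assumptions of Theorem 1(a), and let $\mu_k=\mu\kappa_k$ with fixed $\kappa_k>0$. Suppose that the noise variances are bounded over frames, and that $\mathbf u$ and $\mathbf n$ have bounded fourth moments at type I nodes. Then $\mathbf H_{k,i}$ and $\mathbf r_{k,i}$ have bounded second moments. For (6), this follows from the independence of the two triples.

Stack the errors into $\tilde{\mathbf w}_i$, put $\varepsilon_i=\mathrm E\|\tilde{\mathbf w}_i\|^2$, and let $\mathcal B_i$ be the matrix of recursion (14). By (13) and (9),

$$\tilde{\mathbf w}_i=\mathcal B_i\tilde{\mathbf w}_{i-1}+\mu\,\mathbf s_i,$$

where $\mathbf s_i$ is a martingale difference with $\mathrm E\|\mathbf s_i\|^2\le c_2(1+\varepsilon_{i-1})$. For small $\mu$ we have $\delta\ge1$, and $\lambda$ can be taken proportional to $\mu$. Estimate (17) applies to every solution of (14), so

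$$\|\mathcal B_i\cdots\mathcal B_{q+1}\|^2\le c_1(1-2c\mu)^{i-q}.$$

The positive constants $c,c_1,c_2$ do not depend on $\mu$. Orthogonality of martingale differences yields

$$\varepsilon_i\le U_i:=c_1(1-2c\mu)^i\varepsilon_0+c_1c_2\mu^2\sum_{q=1}^i(1-2c\mu)^{i-q}(1+\varepsilon_{q-1}).$$

If also $\mu\le c/(c_1c_2)$, then $U_i\le(1-c\mu)U_{i-1}+c_1c_2\mu^2$. Iterating proves the following.

**Theorem 4.** *Under the assumptions of Theorem 1(a) and the moment assumptions of this subsection, for all sufficiently small $\mu$,*

$$\mathrm E\|\tilde{\mathbf w}_i\|^2\le c_1(1-c\mu)^i\,\varepsilon_0+\frac{c_1c_2}{c}\,\mu. \tag{22}$$

## 5 Examples

The following examples are exact calculations for real data and type III nodes.

*Cooperation.* Suppose that each regressor has independent entries. Then $\partial_\theta\partial_{w^o}\Psi_k=\sum_m\theta_mw^o_m\Psi_{k,m}''(s_m)$, where $\Psi_{k,m}$ is the log characteristic function of entry $m$. Hence $\mathcal K_{\rm net}$ is spanned by the coordinate vectors for which either $w_m^o=0$ or entry $m$ is Gaussian at every node.

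Take $N=M\ge2$, and let only entry $k$ be non-Gaussian at node $k$. By Theorem 2, no node can identify $w^o$ alone under every noise. A strongly connected network is nevertheless asymptotically unbiased whenever all entries of $w^o$ are nonzero. The case $w^o_m=0$ shows that the exceptional set in Theorem 3 cannot be removed.

*Comparison with moments of fixed order.* Let $M=1$, and let $\mathbf x$ have the $q$-point Gauss–Hermite law, $q\ge2$. Its moments equal those of $N(0,1)$ up to order $2q-1$. Take $\mathbf u=\sigma_u\mathbf x$ and independent Gaussian noises, with

$$(w^o,\sigma_u^2,\sigma_n^2,\sigma_v^2)=(1,1,1,1)\qquad\text{or}\qquad(\tfrac32,\tfrac23,\tfrac43,\tfrac12).$$

In both cases, the moments of $(\mathbf z,\mathbf d)$ up to order $2q-1$ are those of a Gaussian pair with variances $2$ and covariance $1$. These moments therefore cannot distinguish the two parameters, and $q$ is arbitrary. Algorithm 1 is asymptotically unbiased in both cases, because $\mathcal K=\{0\}$.

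*The cost of blindness.* For $M=1$, $w^o\ne0$ and equiprobable $\mathbf u=\pm1$, the computation in (11) gives

$$f(s,t)=\tfrac{j}{\sqrt3}\,\chi(s,t)\,\sin(s+w^ot)\,\sin s\,\sin(w^ot).$$

The product of sines has modulus at most $3\sqrt3/8$, so $0<H\le9/64$. A type I node has $H=1$ and needs one sample per update instead of six. The blind filter can thus be much slower at the same small step-size, and we make no claim of statistical efficiency.

## 6 Conclusion

The unbiasedness theorem of [1] extends, with its step-size range intact, to unknown and time-varying noise laws of the form (3), provided the unresolved subspaces intersect trivially. On a strongly connected network whose regressors have no common Gaussian direction, this holds for almost every parameter. Under the assumptions of Theorem 2, the condition is also necessary for any estimator that must handle every admissible noise. Temporally dependent data and the optimal choice of kernel are not treated here.

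## 7 References

[1] R. Abdolee, B. Champagne, and A. H. Sayed, "A diffusion LMS strategy for parameter estimation in noisy regressor applications," in *Proc. EUSIPCO*, 2012.

[2] R. Abdolee and B. Champagne, "Diffusion LMS strategies in sensor networks with noisy input data," *IEEE/ACM Trans. Netw.*, vol. 24, 2016. arXiv:1507.05154.

[3] A. Bertrand, M. Moonen, and A. H. Sayed, "Diffusion bias-compensated RLS estimation over adaptive networks," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[4] L. Fan, L. Jia, R. Tao, and Y. Wang, "Distributed bias-compensated normalized least-mean squares algorithms with noisy input," *Sci. China Inf. Sci.*, 2018.

[5] R. C. Geary, "Inherent relations between random variables," *Proc. Roy. Irish Acad. A*, vol. 47, 1941/42.

[6] O. Reiersøl, "Identifiability of a linear relation between variables which are subject to error," *Econometrica*, vol. 18, 1950.

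[7] A. Delopoulos and G. B. Giannakis, "Consistent identification of stochastic linear systems with noisy input-output data," *Automatica*, vol. 30, 1994.

[8] T. Erickson and T. M. Whited, "Two-step GMM estimation of the errors-in-variables model using high-order moments," *Econometric Theory*, vol. 18, 2002.

[9] D. Ben-Moshe, "Identification of linear regressions with errors in all variables," arXiv:1404.1473, version of March 2020.

[10] É. Gassiat, S. Le Corff, and L. Lehéricy, "Deconvolution with unknown noise distribution is possible for multivariate signals," arXiv:2006.14226, 2020.

[11] P. Lavergne and V. Patilea, "Smooth minimum distance estimation and testing with conditional estimating equations: Uniform in bandwidth theory," *J. Econometrics*, vol. 177, 2013.

[12] R. Zhang, M. Imaizumi, B. Schölkopf, and K. Muandet, "Instrumental variable regression via kernel maximum moment loss," arXiv:2010.07684, 2020.

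[13] A. H. Sayed, "Diffusion adaptation over networks," arXiv:1205.4220, 2012.

[14] S. Xie and L. Guo, "Analysis of distributed adaptive filters based on diffusion strategies over sensor networks," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[16] P. Gordan and M. Noether, "Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet," *Math. Ann.*, vol. 10, 1876.
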